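# Decentralized Stochastic Gradient Tracking Is Not Network Independent for Convex Sums of Non-convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and You showed that the leading term in the convergence rate of decentralized stochastic gradient tracking (DSGT) does not depend on the network. They proved this for the gradient norm of a non-convex risk, and for the optimality gap when every local function is convex. We show that the property fails when the global risk is convex but the local functions are only smooth. For every symmetric positive semidefinite weight matrix and all large $K$, the worst-case gap after $K$ iterations, with the best non-increasing stepsizes, is
$$\Theta\Big(\frac{\sigma R}{\sqrt{nK}}+\sqrt{\frac{hL\sigma R^3}{K}}\Big).$$
Here $h$ is an explicit network parameter related to effective resistance. Hence DSGT has no speedup on expanders and slows down on rings as nodes are added. Over all networks with algebraic connectivity $1-\rho$, the second term scales as $(1-\rho)^{-3/4}$. This exponent is attained with additive noise and smooth losses.

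## 1. Introduction

### 1.1. Decentralized minimization of a convex risk

Consider $n$ nodes $\mathcal V=\{1,\dots,n\}$ that cooperate over a peer-to-peer network to solve
$$\operatorname*{minimize}_{\mathbf x\in\mathbb R^m}\ f(\mathbf x)=\frac1n\sum_{i=1}^n f_i(\mathbf x).\tag{1.1}$$
Each $f_i$ is $L$-smooth, and node $i$ observes stochastic gradients (SGs) of $f_i$ with variance at most $\sigma^2$. In empirical risk minimization (ERM), $f_i$ is the average loss over a local dataset.

Suppose that $f$ is convex and has a minimizer within distance $R$ of the initial point. Centralized SGD with one SG per node and iteration then has gap $O(\sigma R/\sqrt{nK})$ for large $K$. It does not need the individual $f_i$ to be convex.

Zhang and You [1] proved that DSGT has the same leading term when all $f_i$ are convex. With a small constant stepsize $\gamma$, and apart from an initialization term, their bound is
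$$O\Big(\frac{R^2}{\gamma K}+\frac{\gamma\sigma^2}{n}+\frac{\gamma^2L\sigma^2}{(1-\rho)^3}\Big).\tag{1.2}$$
The network enters only at order $\gamma^2$, so its effect becomes negligible for $\gamma\asymp K^{-1/2}$. This is called *network independence*.

Their companion theorem on the gradient norm gives network independence with no convexity at all, and with no uniform bound on the differences between local gradients. One may therefore expect convexity of $f$ alone to suffice for (1.2). We show that it does not, and we find the rate that replaces it.

### 1.2. Our contributions

We prove a lower bound for every doubly stochastic weight matrix and every non-increasing sequence of stepsizes bounded by $1/L$ (Theorem 3.1). The hard instance is an ERM problem with three samples per node whose global risk is a convex quadratic. Its local functions convert the disagreement caused by zero-mean noise into a steady force, of first order in $\gamma$, that points away from the minimizer.

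We also prove an upper bound (Theorem 3.2). The two bounds agree up to absolute constants for every symmetric weight matrix with eigenvalues bounded away from $-1$ (Corollary 3.3). Thus the network appears in the $K^{-1/2}$ term, and no transient time removes it.

Finally, the failure persists when the noise is additive and every sample loss is $L$-smooth (Theorem 3.4). This result is non-asymptotic and gives the exact worst-case exponent of $1-\rho$.

### 1.3. Related work

DSGT is due to Pu and Nedić [2], and network independence is surveyed in [3]. The non-convex and convex bounds of [1] have been refined in [4, 5, 6]. Without local convexity, these works bound the gradient norm or assume the Polyak–Łojasiewicz condition. In all of them the leading term is network independent.

Convex sums of non-convex functions arise, for example, in principal component analysis [9]. The decentralized results that we know for this class [10, 11, 12] assume a strongly convex sum, and use exact or variance-reduced gradients.

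The closest lower bound is that of Alghunaim, Cai and Sayed [7]. For strongly convex local functions, they show that the factor $(1-\rho)^{-3}$ in the *second-order* term of DSGT is sharp. The constant-stepsize form of (2.2), the formula for $\kappa_0$ in Appendix A, and the amplification of noise by an eigenvalue near $-1$ all appear in their paper. Our bounds concern the leading term. A network-dependent leading term is known for Push-Pull over time-varying digraphs [8]. We know of no earlier such result for DSGT with fixed doubly stochastic weights.

We borrow three techniques. Noise in fresh orthogonal directions and smooth interpolation were used by Drori and Shamir [13] in lower bounds for SGD. The interpolation theorem is taken from [14]. The last step of the upper bound treats gradient errors as in [15].

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_1$ the $\ell_1$ norm, and $\|\cdot\|_{\mathsf F}$ the Frobenius norm. We write $J=\frac1n\mathbf 1\mathbf 1^{\mathsf T}$, and $\dagger$ denotes the pseudoinverse. A bar denotes an average over nodes. A function is $L$-smooth if its gradient is $L$-Lipschitz.

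## 2. The DSGT algorithm and its response to noise

Let the rows of $X_k$, $Y_k$ and $\partial_k$ be the local iterates $\mathbf x_{i,k}$, trackers $\mathbf y_{i,k}$ and SGs $\partial_{i,k}$. Starting from $X_1=\mathbf 1\mathbf x_1^{\mathsf T}$ and $Y_1=\partial_1$, DSGT performs
$$X_{k+1}=W(X_k-\gamma_kY_k),\qquad Y_{k+1}=WY_k+\partial_{k+1}-\partial_k,\tag{2.1}$$
where $W$ is doubly stochastic and $\rho=\|W-J\|<1$. This is the algorithm of [1], with their batch proportion $\eta$ absorbed into $f_i$.

### 2.1. The unrolled recursion

We have $Y_t=\partial_t+\sum_{s<t}W^{t-s-1}(W-I)\partial_s$ and $X_k=X_1-\sum_{t<k}\gamma_tW^{k-t}Y_t$. Therefore
$$X_k=X_1-\sum_{s=1}^{k-1}A_{k,s}\partial_s,\qquad A_{k,s}=\gamma_sW^{\tau}+\Gamma_{k,s}(W^{\tau}-W^{\tau-1}),\tag{2.2}$$
where $\tau=k-s$ and $\Gamma_{k,s}=\sum_{t=s+1}^{k-1}\gamma_t$.

Write $A_{k,s}=\gamma_sJ+\tilde A_{k,s}$, where $\tilde A_{k,s}=A_{k,s}(I-J)$. For a constant stepsize, $\tilde A_{k,s}=\gamma G_{k-s}$ with
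$$G_\tau=\big(\tau W^\tau-(\tau-1)W^{\tau-1}\big)(I-J)\quad(\tau\ge1),\qquad G_\tau=0\quad(\tau\le0).$$
We collect the $i$-th rows of these matrices into vectors of $\ell_2(\mathbb Z\times\mathcal V)$:
$$\mathbf a_{i,k}(s,j)=[A_{k,s}]_{ij},\qquad \tilde{\mathbf a}_{i,k}(s,j)=[\tilde A_{k,s}]_{ij},\qquad \mathbf c_{i,k}(s,j)=[G_{k-s}]_{ij}.$$
The first two are set to zero unless $1\le s<k$.

### 2.2. Two network parameters

Define
$$h_i=\|\mathbf c_{i,0}\|,\qquad h=\frac1n\sum_ih_i,\qquad d_{ij}=\inf_{k\in\mathbb Z}\|\mathbf c_{i,0}-\mathbf c_{j,k}\|,\qquad \underline h=\frac1{n^2}\sum_{i,j}d_{ij}.$$
In units of $\gamma\sigma$, the number $h_i$ measures how far noise moves node $i$ from the average. The number $d_{ij}$ measures how far it keeps node $i$ from the *entire trajectory* of node $j$.

**Lemma 2.1.** *We have $h\le2\rho(1-\rho)^{-3/2}$. If $W$ is symmetric and $\nu=1+\min\{\lambda_{\min}(W),0\}$, then*
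$$h_i^2=\big[2W^2(I+W)^{-3}(I-W)^\dagger\big]_{ii}\qquad\text{and}\qquad\underline h\ge\frac{\nu h}{2}.$$

*Proof.* See Appendix A. ∎

## 3. Theoretical result

Fix $L,R,\sigma>0$.

**Assumption 1.**

(a) Each $f_i$ is $L$-smooth. The function $f$ is convex, with minimum value $f^\star$ and a minimizer $\mathbf x^\star$ satisfying $\|\mathbf x_1-\mathbf x^\star\|\le R$. Moreover, $\|\nabla f_i(\mathbf x_1)-\nabla f(\mathbf x_1)\|\le LR$ for all $i$.

(b) $W$ is doubly stochastic and $\rho<1$.

(c) Given the past, the noises $\boldsymbol\xi_{i,k}=\partial_{i,k}-\nabla f_i(\mathbf x_{i,k})$, $i\in\mathcal V$, are independent, with mean zero and second moment at most $\sigma^2$.

These conditions imply the standing assumption of [1]. The last condition in (a) only makes a lower-order term uniform, and its left side is zero in all our hard instances. An *output* $\hat{\mathbf x}$ is any convex combination of the points $\mathbf x_{i,k}$, $i\in\mathcal V$, $k\le K$. This covers last, best and averaged iterates.

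The main result is the following lower bound.

**Theorem 3.1.** *Let $W$ satisfy Assumption 1(b). There is $K_0=K_0(W,L,R,\sigma)$ such that the following holds for all $K\ge K_0$ and all stepsizes $1/L\ge\gamma_1\ge\dots\ge\gamma_K>0$. There is an ERM problem satisfying Assumption 1, with three samples per node, batch size one and quadratic $f$, on which every output satisfies*
$$f(\hat{\mathbf x})-f^\star\ge\frac18\sqrt{\frac{\underline h\,L\sigma R^3}{72K}}$$
*for every realization of the sampling.*

**Theorem 3.2 (Upper bound).** *Under Assumption 1, let $V=\sigma^2/n+hL\sigma R$ and $\gamma_k=\gamma=R/\sqrt{KV}$. For all large $K$,*
$$\frac1K\sum_{k=1}^K\mathbb E[f(\bar{\mathbf x}_k)]-f^\star\le\frac72\sqrt{\frac{\sigma^2R^2}{nK}+\frac{hL\sigma R^3}{K}}+O\Big(\frac1K\Big).$$
*The threshold on $K$ and the hidden constant depend only on $W,L,R,\sigma$.*

Let $\mathcal R_K(W)$ be the worst-case expected gap under Assumption 1, over all dimensions, minimized over non-increasing stepsizes in $(0,1/L]$ and over rules for choosing the output.

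**Corollary 3.3 (Tight rate).** *If $W$ is symmetric, then for all large $K$,*
$$\max\Big\{\frac{\sigma R}{16\sqrt{nK}},\ \frac1{96}\sqrt{\frac{\nu hL\sigma R^3}{K}}\Big\}\le\mathcal R_K(W)\le4\sqrt{\frac{\sigma^2R^2}{nK}+\frac{hL\sigma R^3}{K}}.$$
*If $W$ is positive semidefinite, then $\nu=1$.*

*Proof.* Theorems 3.1 and 3.2 and Lemma 2.1 give everything except the first lower bound, which is classical [16]. To obtain it, take $x_1=0$, Gaussian noise, and $f_i(x)=\frac\mu2(x\mp R)^2$ for all $i$, with $\mu=\sigma/(2R\sqrt{nK})$. The two laws of the $nK$ SGs have Kullback–Leibler divergence $1/2$. By Pinsker's inequality, for one of the two problems the output fails to have the sign of $x^\star$ with probability at least $1/4$. The expected gap is then at least $\mu R^2/8$. ∎

The sample losses in Theorem 3.1 are continuously differentiable, as required in [1], but they need not be $L$-smooth. The next result shows that smooth losses do not restore network independence.

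**Theorem 3.4 (Additive noise).** *There are absolute constants $c,C>0$ such that the following holds in each of two settings.*

*(a) $n$ is divisible by $4$, $\rho\in[0.9,1)$, and $W=\rho P+(1-\rho)J$, where the permutation matrix $P$ swaps nodes $2i-1$ and $2i$ for all $i$. The stepsizes are $\gamma_k=\gamma_1/k^p$, with $p\in[0,1]$ and $\gamma_1\le(1-\rho)^2/L$. Set $H=(1-\rho)^{-3/2}$.*

*(b) $n$ is even, and $W$ is any symmetric weight matrix with $\rho<1$ and $[W]_{ii}\ge2/3$ for all $i$. The stepsize is a constant $\gamma\le(1-\rho)^2/(\sqrt nL)$. Set $H=1$.*

*For every $K\ge CH\sigma/(LR)$, there is an ERM problem satisfying Assumption 1, with losses of the form $f_i(\mathbf x)+\langle\boldsymbol\xi,\mathbf x\rangle$, on which with probability at least $1/2$ every output satisfies*
$$f(\hat{\mathbf x})-f^\star\ge c\sqrt{HL\sigma R^3/K}.$$
*In (a), the problem does not depend on the stepsizes.*

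Setting (a) includes the constant and diminishing stepsizes in the two corollaries of [1]. Since $h\le2(1-\rho)^{-3/2}$, Theorem 3.2 shows that the resulting factor $(1-\rho)^{-3/4}$ is optimal.

## 4. Proof of Theorems 3.1, 3.2 and 3.4

Both hard instances use variables $\mathbf x=(w,\mathbf z)$, the initial point $\mathbf x_1=0$, and the global risk
$$f(w,\mathbf z)=\frac\mu2(w-R)^2,\qquad\mu=\frac bR.\tag{4.1}$$
The noise acts only on $\mathbf z$, where it separates the trajectories of different nodes. We add to $f$ local perturbations that sum to zero at every point, but whose gradients at the nodes' own iterates cancel the slope $b$. If this keeps $w_{i,k}\le R/2$ for all $i$ and $k\le K$, then every output has gap at least $bR/8$.

In this section, $O(\cdot)$, $o(\cdot)$ and $\Theta(\cdot)$ refer to $K\to\infty$ with $W,L,R,\sigma$ fixed. They are uniform in the stepsizes, the indices and the instance.

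### 4.1. Preliminary lemmas

**Lemma 4.1.** *(a) For $k\le k'$,*
$$\|\mathbf a_{i,k}-\mathbf a_{j,k'}\|^2=\frac1n\sum_{s=k}^{k'-1}\gamma_s^2+\|\tilde{\mathbf a}_{i,k}-\tilde{\mathbf a}_{j,k'}\|^2.$$
*(b) Let $\tau=k-s\ge1$. If $|\gamma_t-\gamma|\le\epsilon$ for $s\le t<k$, then $\|\tilde A_{k,s}-\gamma G_\tau\|\le2\epsilon\tau\rho^{\tau-1}$. In particular, for non-increasing stepsizes, every row of $\tilde A_{k,s}$ has $\ell_1$ norm at most $2\sqrt n\gamma_1\tau\rho^{\tau-1}$.*

*Proof.* Part (a) holds because the rows of $\tilde A_{k,s}$ are orthogonal to $\mathbf 1$. For (b), the expression (2.2) is linear in the stepsizes and $\|W^\tau(I-J)\|\le\rho^\tau$. This gives the bound $\epsilon(\tau\rho^\tau+(\tau-1)\rho^{\tau-1})$. For the last claim, take $\gamma=0$ and $\epsilon=\gamma_1$. ∎

The next lemma describes the coordinate $w$ when node $i$ feels an extra force $\pi_{i,k}$ at time $k$.

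**Lemma 4.2.** *Suppose that, for $k\le K$,*
$$w_{i,k}=-\langle\mathbf a_{i,k},\mathbf u\rangle,\qquad\mathbf u(k,i)=\mu(w_{i,k}-R)+\pi_{i,k}.\tag{4.2}$$
*Assume that $\mu\gamma_k\le1$, $|\pi_{i,k}|\le\Pi$, $b\le\Pi$ and $\|\tilde{\mathbf a}_{i,k}\|_1\le C_1\le1/(2\mu)$. Then $|\mathbf u(k,i)|\le4\Pi$, $|w_{i,k}-\bar w_k|\le4C_1\Pi$, $|\bar w_{k+1}-\bar w_k|\le4\Pi\gamma_k$, and*
$$\bar w_{k+1}=(1-\mu\gamma_k)\bar w_k+\gamma_k(b-\bar\pi_k).\tag{4.3}$$

*Proof.* Since $\mathbf 1^{\mathsf T}A_{k,s}=\gamma_s\mathbf 1^{\mathsf T}$, we have $\bar w_{k+1}=\bar w_k-\frac{\gamma_k}n\sum_i\mathbf u(k,i)$, which is (4.3). Hence $\mu(\bar w_{k+1}-R)$ is a convex combination of $\mu(\bar w_k-R)$ and $-\bar\pi_k$. This sequence starts at $-b$, so its absolute value never exceeds $\Pi$.

Let $U=\max|\mathbf u(k,i)|$. Then $|w_{i,k}-\bar w_k|=|\langle\tilde{\mathbf a}_{i,k},\mathbf u\rangle|\le C_1U$. Thus $U\le2\Pi+\mu C_1U$, which gives $U\le4\Pi$ and the remaining claims. ∎

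We use the following case of the smooth interpolation theorem, in which all function values are zero.

**Lemma 4.3 ([14, Theorem 3.10]).** *Let $(\mathbf x_p,\mathbf v_p)$ be a finite family in $\mathbb R^m\times\mathbb R^m$ such that, for all $p,q$,*
$$2\ell\,|\langle\mathbf v_p+\mathbf v_q,\mathbf x_p-\mathbf x_q\rangle|+\|\mathbf v_p-\mathbf v_q\|^2\le\ell^2\|\mathbf x_p-\mathbf x_q\|^2.$$
*Then some $\ell$-smooth $\phi:\mathbb R^m\to\mathbb R$ satisfies $\phi(\mathbf x_p)=0$ and $\nabla\phi(\mathbf x_p)=\mathbf v_p$ for all $p$.*

### 4.2. Proof of Theorem 3.1

We first prescribe the trajectories, and then build a problem that generates them. We may assume $\underline h>0$. Set
$$\ell=\frac L3,\quad\beta=\frac{\ell\sigma}3,\quad\gamma_*=\sqrt{\frac R{2\beta\underline hK}},\quad b=\frac{\beta\gamma_*\underline h}2,\quad r=\gamma_*\max_{i,j}d_{ij},\quad M=\lceil K^{1/8}\rceil.$$
Then $\gamma_*$, $b$, $r$ and $\mu$ are all $\Theta(K^{-1/2})$, and
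$$bK\gamma_*=\frac R4,\qquad b^2=\frac{\underline hL\sigma R}{72K}.\tag{4.4}$$
Let $T$ be the last $k\le K$ with $\gamma_k\ge\gamma_*$, or $T=0$ if there is none.

**Step 1: the noise coordinates.** Identify $\mathbb C$ with $\mathbb R^2$ and let $\mathbf z\in\mathbb C^{K\times n}$. The three samples of each node are indexed by the cube roots of unity. If node $j$ draws $\omega_{s,j}$ at time $s$, its noise will be $\sigma\omega_{s,j}\mathbf e_{s,j}$, where $\mathbf e_{s,j}$ is a coordinate vector. In view of (2.2), define
$$\mathbf z_{i,k}(\boldsymbol\omega)=-\sigma\big(\mathbf a_{i,k}(s,j)\,\omega_{s,j}\big)_{s,j}.$$
For real $a,a'$ and cube roots of unity $\omega,\omega'$, the number $|a\omega-a'\omega'|^2$ equals either $(a-a')^2$ or $\frac14(a-a')^2+\frac34(a+a')^2$. Hence, for any node–time pairs $p,q$ and any two realizations,
$$\|\mathbf z_p(\boldsymbol\omega)-\mathbf z_q(\boldsymbol\omega')\|\ge\frac\sigma2\|\mathbf a_p-\mathbf a_q\|.\tag{4.5}$$

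**Step 2: the coordinate $w$.** Define a truncated distance to the trajectory of node $j$ by
$$\delta_j(i,k)=\min\Big\{r,\ \Big(\frac1n\sum_{s=k}^T\gamma_s^2\Big)^{1/2},\ \min_{1\le k'\le K}\|\mathbf a_{i,k}-\mathbf a_{j,k'}\|\Big\}.$$
It vanishes if $i=j$, if $k=1$, or if $k>T$. By Lemma 4.1(a) and the triangle inequality, each of the three terms is 1-Lipschitz in $\mathbf a_{i,k}$. Therefore
$$|\delta_j(p)-\delta_j(q)|\le\|\mathbf a_p-\mathbf a_q\|.\tag{4.6}$$
Set
$$\pi_{i,k}=\frac\beta n\sum_j\delta_j(i,k)\in[0,\beta r],$$
and define the deterministic numbers $w_{i,k}$ recursively by (4.2). For large $K$, Lemma 4.2 applies with $\Pi=\beta r$ and $C_1=2\sqrt n/(L(1-\rho)^2)$. It gives
$$|\mathbf u(k,i)|=O(K^{-1/2}),\qquad|w_{i,k}-\bar w_k|=O(K^{-1/2}).\tag{4.7}$$
Put $\mathbf x_p(\boldsymbol\omega)=(w_p,\mathbf z_p(\boldsymbol\omega))$.

**Step 3: the local functions.** We claim that for every $j$ there is an $\ell$-smooth $\phi_j$ with
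$$\nabla\phi_j(\mathbf x_p(\boldsymbol\omega))=(-\beta\delta_j(p),\,0)\qquad\text{for all }p\text{ and }\boldsymbol\omega.$$
Take $p=(i,k)$ and $q=(i',k')$ with $k\le k'$, and let $\Delta=\|\mathbf a_p-\mathbf a_q\|$. Note that $2\beta^2\le\ell^2\sigma^2/4$. By (4.5), (4.6) and Lemma 4.3, it suffices to prove
$$2\ell\beta\big(\delta_j(p)+\delta_j(q)\big)|w_p-w_q|\le\ell^2|w_p-w_q|^2+\beta^2\Delta^2.\tag{4.8}$$

*Case 1: $\Delta=0$.* Then $w_p=w_q$ by (4.2), and (4.8) is trivial.

*Case 2: $k'>T$ or $\Delta\ge2r$.* Then $\delta_j(p)+\delta_j(q)\le\Delta$. Indeed, if $k'>T$, this follows from $\delta_j(q)=0$ and (4.6). Otherwise it follows from $\delta_j\le r$. The AM–GM inequality now gives (4.8).

*Case 3: $k'\le T$ and $0<\Delta<2r$.* We first bound $\Delta$ from below. If $k<k'$, Lemma 4.1(a) gives $\Delta\ge\gamma_*/\sqrt n$. If $k=k'$, then $k\ge2$, and rows $i$ and $i'$ of $W$ differ, because every $A_{k,s}$ has $W$ as a left factor. Since $A_{k,k-1}=\gamma_{k-1}W$, the number $\Delta$ is at least $\gamma_*$ times the distance between these rows. In either case, $\Delta^2\ge c_0/K$ for some $c_0(W,L,R,\sigma)>0$.

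Next we bound $|w_p-w_q|$. Lemma 4.1(a) gives $k'-k\le4nr^2/\gamma_*^2=O(1)$. Hence $\mathbf a_p-\mathbf a_q$ has $O(M)$ nonzero entries with $s\ge k-M$, and their $\ell_1$ norm is $O(\sqrt M\,r)=o(1)$. The entries with $s<k-M$ equal those of $\tilde{\mathbf a}_p-\tilde{\mathbf a}_q$, and their $\ell_1$ norm is $o(1)$ by Lemma 4.1(b). By (4.2) and (4.7), $|w_p-w_q|=o(K^{-1/2})$.

The left side of (4.8) is therefore $o(1/K)$, while the right side is at least $\beta^2c_0/K$. This proves the claim for large $K$.

With $f$ as in (4.1), define
$$f_i=f+\phi_i-\frac1n\sum_j\phi_j.$$
These functions average to $f$, and they are $L$-smooth once $\mu\le L/3$. Since $\delta_i(i,k)=0$,
$$\nabla f_i(\mathbf x_{i,k}(\boldsymbol\omega))=\big(\mu(w_{i,k}-R)+\pi_{i,k},\,0\big)=(\mathbf u(k,i),\,0).\tag{4.9}$$
In particular, $\nabla f_i(\mathbf x_1)=\nabla f(\mathbf x_1)$.

**Step 4: the samples.** Fix $i$. By (4.5) and Lemma 4.1(a), the finite sets $Z_k=\{\mathbf z_{i,k}(\boldsymbol\omega)\}_{\boldsymbol\omega}$, $k\le K$, are pairwise disjoint. Choose $\epsilon>0$ so that the balls of radius $\epsilon$ around their points are disjoint. For a cube root of unity $\omega$, let
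$$q_{i,\omega}(\mathbf z)=\sum_{k=1}^K\sum_{\mathbf z'\in Z_k}\langle\sigma\omega\mathbf e_{k,i},\mathbf z-\mathbf z'\rangle\Big(1-\frac{\|\mathbf z-\mathbf z'\|^2}{\epsilon^2}\Big)_+^2,$$
where the inner product is the real one.

Inside the ball around $\mathbf z'\in Z_k$, put $t=\|\mathbf z-\mathbf z'\|^2/\epsilon^2$. There the gradient is $\sigma\omega\mathbf e_{k,i}$ multiplied by a symmetric matrix with eigenvalues $(1-t)^2$ and $(1-t)(1-5t)$. Both lie in $[-1,1]$. Thus $\|\nabla q_{i,\omega}\|\le\sigma$ everywhere, and $\nabla q_{i,\omega}=\sigma\omega\mathbf e_{k,i}$ on $Z_k$. Also, $\sum_\omega q_{i,\omega}=0$.

Give node $i$ the three losses $f_i+q_{i,\omega}$. Uniform sampling then satisfies Assumption 1. By (2.2), (4.9) and induction on $k$, DSGT generates exactly the points $\mathbf x_{i,k}(\boldsymbol\omega)$.

**Step 5: the force cancels the slope.** Call $k$ *regular* if
$$2M<k\le T-M\qquad\text{and}\qquad\gamma_{k-2M}-\gamma_{k+M}\le\gamma_k/M.$$
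We show that $\bar\pi_k\ge b$ at regular times.

For large $K$ we have $M\gamma_*^2/n\ge r^2$. So the second term in $\delta_j(i,k)$ is at least $r$. By Lemma 4.1(a), also $\|\mathbf a_{i,k}-\mathbf a_{j,k'}\|\ge r$ whenever $|k'-k|\ge M$.

Now let $|k'-k|<M$. Apply Lemma 4.1(b) with $\gamma=\gamma_k$, taking $\epsilon=\gamma_k/M$ for $s\ge k-2M$ and $\epsilon=1/L$ for $1\le s<k-2M$. For $s\le0$, use $\|\gamma_kG_\tau\|\le2\tau\rho^{\tau-1}/L$. For every node $j$, this gives
$$\|\tilde{\mathbf a}_{j,k'}-\gamma_k\mathbf c_{j,k'}\|\le\frac{2\gamma_k}{M(1-\rho)^2}+\frac2L\sum_{\tau>M}\tau\rho^{\tau-1}\le\epsilon_K\gamma_k,$$
where $\epsilon_K=o(1)$ because $\gamma_k\ge\gamma_*$. By Lemma 4.1(a) and the shift invariance of the vectors $\mathbf c_{j,k'}$,
$$\|\mathbf a_{i,k}-\mathbf a_{j,k'}\|\ge\gamma_k(d_{ij}-2\epsilon_K)_+.$$
Since $r\ge\gamma_*d_{ij}$, we conclude that $\delta_j(i,k)\ge\gamma_*(d_{ij}-2\epsilon_K)$. Averaging over $i$ and $j$ gives $\bar\pi_k\ge\beta\gamma_*(\underline h-2\epsilon_K)\ge b$ for large $K$.

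**Step 6: the remaining times.** The stepsizes with $k>T$ sum to at most $K\gamma_*$. Those with $k\le2M$ or $T-M<k\le T$ sum to at most $3M/L$. Every other irregular time has $\gamma_k<M(\gamma_{k-2M}-\gamma_{k+M})$, so these stepsizes sum to at most $3M^2/L$ by telescoping.

Since $\bar\pi_s\ge0$ at all times, (4.3) and (4.4) give
$$\bar w_k\le\sum_{s<k}\gamma_s(b-\bar\pi_s)_+\le bK\gamma_*+\frac{6bM^2}L=\frac R4+o(1).$$
By (4.7), all $w_{i,k}\le R/2$ for large $K$. Every output therefore has gap at least $bR/8$, and (4.4) completes the proof. ∎

### 4.3. Proof of Theorem 3.2

For a random sequence $Q$, write $|Q|_K=(\sum_{k\le K}\mathbb E\|Q_k\|_{\mathsf F}^2)^{1/2}$. All such quantities below are finite, by induction on $k$. Let $\nabla_k$ have rows $\nabla f_i(\mathbf x_{i,k})$, let $\mathbf g_k$ be their average, and put $\boldsymbol\varepsilon_k=\mathbf g_k-\nabla f(\bar{\mathbf x}_k)$. Then
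$$\bar{\mathbf x}_{k+1}=\bar{\mathbf x}_k-\gamma\bar{\mathbf y}_k,\qquad\bar{\mathbf y}_k=\mathbf g_k+\bar{\boldsymbol\xi}_k,\qquad|\bar{\mathbf y}|_K^2\le|\mathbf g|_K^2+K\sigma^2/n.\tag{4.10}$$

We first bound the error $\boldsymbol\varepsilon_k$. By (2.2) and summation by parts, $(I-J)X_k=-N_k-D_k$. Here, with $\nabla_0=0$, the rows of $N_k$ and the matrix $D_k$ are
$$N_{i,k}=\gamma\sum_{s<k}\sum_j[G_{k-s}]_{ij}\boldsymbol\xi_{j,s},\qquad D_k=\gamma\sum_{s<k}(k-s)W^{k-s}(I-J)(\nabla_s-\nabla_{s-1}).$$
The noises are pairwise orthogonal in $L^2$. Hence $\mathbb E\|N_{i,k}\|^2\le\gamma^2\sigma^2h_i^2$ and $|N|_K=O(1)$.

We have $\|(I-J)\nabla_1\|_{\mathsf F}\le\sqrt nLR$, and $\|\nabla_s-\nabla_{s-1}\|_{\mathsf F}\le L\|X_s-X_{s-1}\|_{\mathsf F}$ for $s\ge2$. Young's convolution inequality gives
$$|D|_K\le\frac{\gamma L\rho}{(1-\rho)^2}\Big(\sqrt nR+2|N|_K+2|D|_K+\gamma\sqrt n\,|\bar{\mathbf y}|_K\Big).$$
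For large $K$, this and (4.10) yield $|D|_K\le O(K^{-1/2})+O(K^{-1})|\mathbf g|_K$. Since $\|\boldsymbol\varepsilon_k\|\le\frac Ln\sum_i\|\mathbf x_{i,k}-\bar{\mathbf x}_k\|$, Minkowski's inequality gives
$$|\boldsymbol\varepsilon|_K\le L\gamma\sigma h\sqrt K+O(K^{-1/2})+O(K^{-1})|\mathbf g|_K.\tag{4.11}$$

Next we bound $|\mathbf g|_K$. For $\gamma L\le1/2$, smoothness and the inequality $-2\langle\nabla f(\bar{\mathbf x}_k),\mathbf g_k\rangle\le\|\boldsymbol\varepsilon_k\|^2-\|\mathbf g_k\|^2$ imply
$$\mathbb Ef(\bar{\mathbf x}_{k+1})\le\mathbb Ef(\bar{\mathbf x}_k)-\frac\gamma4\mathbb E\|\mathbf g_k\|^2+\frac\gamma2\mathbb E\|\boldsymbol\varepsilon_k\|^2+\frac{L\gamma^2\sigma^2}{2n}.$$
Summing and using $f(\mathbf x_1)-f^\star\le LR^2/2$, we get $|\mathbf g|_K^2\le2|\boldsymbol\varepsilon|_K^2+O(\sqrt K)$. With (4.11), this gives $|\mathbf g|_K^2=O(\sqrt K)$.

Let $\vartheta=\sigma^2/(nV)\in(0,1]$. From (4.10), (4.11) and $\gamma^2K=R^2/V$,
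$$E:=\gamma\sqrt K\,|\boldsymbol\varepsilon|_K\le(1-\vartheta)R+O(K^{-1/2}),\qquad B:=R^2+\gamma^2|\bar{\mathbf y}|_K^2\le(1+\vartheta)R^2+O(K^{-1/2}).$$

Finally, let $r_k^2=\mathbb E\|\bar{\mathbf x}_k-\mathbf x^\star\|^2$ and $F_k=\mathbb Ef(\bar{\mathbf x}_k)-f^\star$. Convexity of $f$ gives
$$r_{k+1}^2+2\gamma F_k\le r_k^2+2\gamma r_k(\mathbb E\|\boldsymbol\varepsilon_k\|^2)^{1/2}+\gamma^2\mathbb E\|\bar{\mathbf y}_k\|^2.$$
Put $\hat r=\max_{k\le K}r_k$. Summation shows that both $\hat r^2$ and $2\gamma\sum_{k\le K}F_k$ are at most $B+2E\hat r$. Hence $\hat r\le\sqrt B+2E$, and
$$2\gamma\sum_{k\le K}F_k\le B+2E\sqrt B+4E^2\le7R^2+O(K^{-1/2}).$$
The last step uses $(1-\vartheta)\sqrt{1+\vartheta}\le1$ and $\vartheta+4(1-\vartheta)^2\le4$. Dividing by $2\gamma K$ proves the theorem. ∎

### 4.4. Proof of Theorem 3.4

Let $M=\lfloor1/(2(1-\rho))\rfloor\ge5$ in setting (a), and $M=1$ in setting (b). In both, $H/8\le M^{3/2}\le H$ and $M\gamma_1\le1/L$. For an absolute constant $\theta\le1/64$ fixed below, define $\gamma_*$, $r$ and $b$ by
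$$r=\frac{\sigma\gamma_*M^{3/2}}{48},\qquad b=\theta Lr,\qquad bK\gamma_*=\frac R{32}.$$
Then $b^2=\theta L\sigma M^{3/2}R/(1536K)$. If $C$ is large enough, the condition on $K$ gives $r\le R/20$, and hence $\mu\le L/8$. It suffices to keep all $w_{i,k}\le R/2$.

**Step 1: the noise.** Let $\mathbf z\in\mathbb R^N$. Call the first $n/2$ nodes *noisy* and the others *quiet*. Quiet nodes have zero noise. A noisy node $j$ draws a uniform index $v(s,j)\in\{1,\dots,N\}$ at time $s$, and its noise in $\mathbf z$ is $\sigma(\mathbf e_{v(s,j)}-\mathbf 1/N)$.

Choose $N\ge(nK)^2$ with $\sigma(K+4)/(L\sqrt N)\le r$. With probability at least $1/2$, all drawn indices are distinct. We work on this event and set
$$\mathbf z^0_{i,k}=-\sigma\sum_{s<k}\sum_{j\text{ noisy}}[A_{k,s}]_{ij}\,\mathbf e_{v(s,j)}.$$
We claim that $\|\tilde{\mathbf a}_{i,k}\|_1\le4/L$, and that a fixed closed convex set $\mathcal C$ satisfies
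$$\mathbf z^0_{i,k}\in\mathcal C\ \ (i\text{ quiet}),\qquad\operatorname{dist}(\mathbf z^0_{i,k},\mathcal C)\ge\frac{\sigma\gamma_kM^{3/2}}{16}\ \ (i\text{ noisy},\ k>2M).\tag{4.12}$$

*Setting (a).* Let $\mathcal C$ be the nonpositive orthant. Write $\tau=k-s$ and $\Gamma=\Gamma_{k,s}$. Since $W^\tau=J+\rho^\tau(P^\tau-J)$, the rows of $\tilde A_{k,s}$ have $\ell_1$ norm at most $4\gamma_1\tau\rho^{\tau-1}$. These bounds sum to at most $4/L$. Moreover,
$$A_{k,s}=(\gamma_s+\Gamma)\rho^\tau P^\tau-\Gamma\rho^{\tau-1}P^{\tau-1}+\big(\gamma_s(1-\rho^\tau)+\Gamma\rho^{\tau-1}(1-\rho)\big)J.$$
For quiet $i$ and noisy $j$, only the last term contributes, and it is nonnegative. Thus $\mathbf z^0_{i,k}\in\mathcal C$.

Now let $i$ be noisy, $k>2M$ and $4\le\tau\le M$. Let $j$ be the noisy node with $[P^{\tau-1}]_{ij}=1$, so that $[P^\tau]_{ij}=0$. Using $\rho^M\ge1/2$, $\Gamma\ge(\tau-1)\gamma_k$, $\gamma_s\le2\gamma_k$ and $n\ge4$, we obtain
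$$-[A_{k,s}]_{ij}\ge\tfrac34\Gamma\rho^{\tau-1}-\tfrac14\gamma_s\ge\big(\tfrac38(\tau-1)-\tfrac12\big)\gamma_k\ge\tfrac\tau8\gamma_k.$$
Since $\sum_{\tau=4}^M\tau^2\ge M^3/4$, this proves (4.12).

*Setting (b).* The $\ell_1$ bound follows from Lemma 4.1(b). The spectrum of $W$ lies in $[0,1]$ by diagonal dominance. On this interval, the polynomial $\tau\lambda^\tau-(\tau-1)\lambda^{\tau-1}$ has maximum $1$ and minimum $-(1-1/\tau)^{2\tau-1}\ge-e^{-2}>-1/7$. Thus $\|A_{k,s}-\frac37\gamma I\|\le\frac47\gamma$, so the off-diagonal entries of $A_{k,s}$ are at most $\frac47\gamma$. On the other hand, $[A_{k,k-1}]_{ii}\ge\frac23\gamma$. Since $\frac23-\frac47>\frac1{16}$, (4.12) holds with
$$\mathcal C=\{\mathbf z:\ z_v\ge-\tfrac47\sigma\gamma\text{ for all }v\}.$$

**Step 2: the local functions.** Fix smooth nondecreasing functions $\chi$ and $\psi$ on $\mathbb R$ that vanish on $(-\infty,1]$. Require that $\chi=1$ on $[2,\infty)$, that $\psi'\le1$ with equality on $[2,5]$, and that $\psi$ is constant on $[6,\infty)$. Put
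$$\phi(w,\mathbf z)=2br\,\psi(w/r)\,\chi\big(\operatorname{dist}(\mathbf z,\mathcal C)/r\big).$$
The gradient of the last factor is $r^{-1}\Phi((\mathbf z-\operatorname{proj}_{\mathcal C}\mathbf z)/r)$, where $\Phi(\mathbf y)=\chi'(\|\mathbf y\|)\mathbf y/\|\mathbf y\|$. The map $\Phi$ is bounded and Lipschitz, uniformly in the dimension, and $I-\operatorname{proj}_{\mathcal C}$ is nonexpansive. Hence $\phi$ is $(C_0b/r)$-smooth for an absolute constant $C_0$.

Take $\theta=\min\{1/64,1/(2C_0)\}$. Let $f_i=f+\phi$ for noisy nodes and $f_i=f-\phi$ for quiet nodes. Then Assumption 1 holds.

**Step 3: the trajectory.** Whatever the values of $\mathbf z_{i,k}$, Lemma 4.2 applies with $\Pi=2b$ and $C_1=4/L$. It gives
$$|w_{i,k}-\bar w_k|\le r/2,\qquad|\bar w_{k+1}-\bar w_k|\le8b\gamma_k\le r.$$
For $k\le2M$, we have $\bar w_k\le16bM\gamma_1\le r/2$. So $w_{i,k}\le r$ and $\nabla\phi(\mathbf x_{i,k})=0$ at these times.

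Let $T$ be the last $k\le K$ with $\gamma_k\ge\gamma_*$, or $0$ if there is none. Take $2M<k\le T$, and suppose that $\nabla_{\mathbf z}\phi$ vanished at all earlier iterates. Then
$$\|\mathbf z_{i,k}-\mathbf z^0_{i,k}\|\le\sigma\|\mathbf a_{i,k}\|_1/\sqrt N\le r.$$
By (4.12), quiet nodes are within distance $r$ of $\mathcal C$, and noisy nodes are at distance at least $2r$. So the factor $\chi$ equals $0$ at quiet nodes and $1$ at noisy nodes, and $\nabla_{\mathbf z}\phi$ vanishes again. By induction, this holds for all $2M<k\le T$.

If $k\le T$ and $\bar w_k\in[3r,4r]$, then $k>2M$ and all $w_{i,k}\in[2r,5r]$. Hence $\bar\pi_k=b$, and (4.3) gives $\bar w_{k+1}\le\bar w_k$. Since each step has length at most $r$, it follows that $\bar w_k\le4r$ for $k\le T+1$.

The later steps add at most $8bK\gamma_*=R/4$. Thus $w_{i,k}\le5r+R/4\le R/2$ for all $i$ and all $k\le K$. ∎

## 5. Discussion

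### 5.1. Why local convexity matters

The average iterate uses a gradient whose error is at most of order $Lh\gamma\sigma$. A bound on the gradient norm pays for the square of this error. With convex $f_i$, the local tangent planes add up to a global lower bound on $f$, and the proof in [1] again pays only for the squared disagreement.

If only $f$ is convex, the error is multiplied by the distance $R$ to the minimizer. Theorem 3.1 shows that this loss is real: the error can point the same way at almost every iteration.

Any fixed amount of local non-convexity suffices. For $0<L'\le L$, apply Theorem 3.1 with $L'$ in place of $L$. Then each $f_i+\frac{L'}2\|\cdot\|^2$ is convex, and the gap is still at least of order $\sqrt{\underline hL'\sigma R^3/K}$.

### 5.2. Speedup analysis

Fix $L,R,\sigma$, and consider symmetric weights with $\nu$ bounded below. Let the speedup $S$ be the ratio between the worst-case numbers of iterations that one node and the network need to reach a sufficiently small accuracy. By Corollary 3.3,
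$$S=\Theta\Big(\min\Big\{n,\ \frac{\sigma}{hLR}\Big\}\Big).$$

If $W\succeq I/3$, the eigenvalues of $2W^2(I+W)^{-3}$ lie in $[3/32,1/4]$. Appendix A then gives
$$h=\Theta\Big(\frac1{n^2}\sum_{i,j}\sqrt{\Omega_{ij}}\Big),$$
where $\Omega_{ij}=(\mathbf e_i-\mathbf e_j)^{\mathsf T}(I-W)^\dagger(\mathbf e_i-\mathbf e_j)$ is the effective resistance. Resistance is a familiar measure of disagreement in consensus algorithms [17]. Here it sets the leading term of the optimization error.

For the weights of the lazy simple random walk, Lemma 2.1 and the standard spectra give the following orders.

| Network | $h$ | Speedup, convex $f_i$ [1] | Speedup, convex $f$ only |
|---|---|---|---|
| Regular expander, hypercube | $1$ | $n$ | $1$ |
| Two-dimensional square torus | $\sqrt{\log n}$ | $n$ | $1/\sqrt{\log n}$ |
| Ring | $\sqrt n$ | $n$ | $1/\sqrt n$ |

Linear speedup requires $h=O(1/n)$. If the graph has maximum degree $d$, then $G_1=W-J$ alone gives $h_i^2\ge\frac1{d+1}-\frac1n$. Linear speedup therefore forces $d\ge n-O(1)$.

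It can be restored by gossiping $t$ times per iteration, that is, by replacing $W$ with $W^t$. By Lemma 2.1, $\rho^t\le1/n$ is sufficient. For vertex-transitive weights, $h(W^t)\ge\|W^t-J\|_{\mathsf F}/\sqrt n\ge\rho^t/\sqrt n$, so $\rho^t=O(n^{-1/2})$ is necessary. On such networks with $\rho\ge1/2$, the required number of rounds is $\Theta(\log n/(1-\rho))$.

## 6. Conclusion

The convex theorem of Zhang and You cannot be extended from convex local functions to a convex global risk. In the larger class, the network enters the leading term of the rate of DSGT. We determined that term for every symmetric weight matrix with eigenvalues bounded away from $-1$, and we found its worst-case dependence on the algebraic connectivity.

These are worst-case statements: as in the classical $\sigma R/\sqrt{nK}$ lower bound, the instance depends on $K$. They concern DSGT with non-increasing stepsizes, not all decentralized algorithms. For an individual matrix that is non-symmetric or has eigenvalues near $-1$, the bounds in terms of $\underline h$ and $h$ need not match.

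## Appendix A. Proof of Lemma 2.1

The sequence $(G_\tau)$ is the first difference of $(\tau W^\tau(I-J))$. Hence
$$h_i\le2\Big(\sum_{\tau\ge1}\tau^2\rho^{2\tau}\Big)^{1/2}=2\rho\sqrt{\frac{1+\rho^2}{(1-\rho^2)^3}}\le\frac{2\rho}{(1-\rho)^{3/2}}.$$

Now let $W$ be symmetric, with orthonormal eigenpairs $(\lambda,\mathbf v)$ on $\mathbf 1^\perp$. On $\mathbf v$, the matrix $G_\tau$ acts as the scalar $g_\tau=\tau\lambda^\tau-(\tau-1)\lambda^{\tau-1}$. Zero eigenvalues contribute nothing, so let $\lambda\ne0$. For $t\ge-1$,
$$S_t:=\sum_{\tau\ge1}\tau(\tau+t)\lambda^{2\tau+t}=\frac{\lambda^{t+2}}{(1-\lambda^2)^2}\Big(\frac{1+\lambda^2}{1-\lambda^2}+t\Big).$$
For $t\ge0$, the autocorrelation $\kappa_t=\sum_{\tau\ge1}g_\tau g_{\tau+t}$ equals $2S_t-S_{t+1}-S_{t-1}$. This gives
$$\kappa_0=\frac{2\lambda^2}{(1-\lambda)(1+\lambda)^3},\qquad\alpha_t:=\frac{\kappa_t}{\kappa_0}=\lambda^t-\frac t2\lambda^{t-1}(1-\lambda^2).$$
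The formula for $h_i^2=\sum_{(\lambda,\mathbf v)}\kappa_0v_i^2$ follows.

For $t\ge1$, the AM–GM inequality applied to $1,\lambda^2,\dots,\lambda^{2t-2}$ gives $t|\lambda|^{t-1}(1-\lambda^2)\le1-\lambda^{2t}$. If $\lambda>0$, it follows that $\alpha_t\ge-1/2$. If $\lambda<0$, it follows that $1+\alpha_t\ge\frac12(1-|\lambda|^t)^2\ge\nu^2/2$. Thus $1+\alpha_t\ge\nu^2/2$ for all $t\ge0$. Also, $\alpha_t\le1$ by Cauchy–Schwarz. For every $k\in\mathbb Z$,
$$\|\mathbf c_{i,0}-\mathbf c_{j,k}\|^2=\sum_{(\lambda,\mathbf v)}\kappa_0\Big[\frac{1+\alpha_{|k|}}2(v_i-v_j)^2+\frac{1-\alpha_{|k|}}2(v_i+v_j)^2\Big]\ge\frac{\nu^2}4\|\mathbf c_{i,0}-\mathbf c_{j,0}\|^2.$$
Therefore $d_{ij}\ge\frac\nu2\|\mathbf c_{i,0}-\mathbf c_{j,0}\|$. Finally, $\sum_j\mathbf c_{j,0}=0$, so the triangle inequality gives
$$h\le\frac1{n^2}\sum_{i,j}\|\mathbf c_{i,0}-\mathbf c_{j,0}\|\le2h.$$
Hence $\underline h\ge\nu h/2$. ∎
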